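# The resolution limit of distribution-free prediction under heavy tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conformal interval is bounded once the calibration sample resolves the target miscoverage level, but under heavy tails its expected length can still be infinite. We determine the limit that applies to every distribution-free method. With $m$ calibration observations, level $\alpha$ and tail index $\xi$, some prediction set valid for all independent and identically distributed (i.i.d.) data has size tail $t^{-\theta/\xi+o(1)}$ or lighter if and only if
$$\alpha\ge\sup\Pr(\theta Z_{m+1}>Z_1+\dots+Z_m),$$
where the supremum is over i.i.d. nonnegative variables. Necessity holds even for randomized methods that know the true law, and a product rule attains the limit without that knowledge. Conformal sets instead require $\theta\le\lfloor(m+1)\alpha\rfloor$. They can therefore be infinitely inefficient under i.i.d. sampling. For power tails with $1\le\xi<\sqrt2$, including the Cauchy law, the exact threshold in $(m+1)\alpha$ for finite expected length is $2$ for conformal sets and tends to $1.175\ldots$ for distribution-free sets. The optimal tail can be attached to any valid interval with no loss of coverage. The same limit governs the allocation of miscoverage between two tails, and it yields an exponential saving in expected volume for high-dimensional Gaussian responses.

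**Keywords:** Conformal prediction; Expected length; Extreme value theory; Hill estimator; Regular variation; Tail allocation.

## 1. Introduction

High-confidence prediction of a heavy-tailed response rests on a few extreme observations. An interval calibrated on them may be bounded for every sample and yet so often enormous that its mean length is infinite. The amount of data needed to prevent this could be a feature of a particular construction, or it could be a price of distribution-free validity itself. We determine which part is unavoidable.

Wang (2026) describes how the division of miscoverage between two separately calibrated endpoints affects length. She shows that, when $m\alpha\to\kappa$, a bounded two-sided interval of that form requires $\kappa>2$. Her comparison with arbitrary valid sets assumes diverging tail counts and uniformly integrable lengths. Among sets valid under exchangeability, expected size is minimized by conformal prediction with the true density as score (Hoff, 2023; Tibshirani, Barber and Ramdas, 2026). The usual sampling assumption, however, is the stronger i.i.d. one. Vovk (2025a) bounds its benefit by a factor $e$ on the scale of e-values. Vovk (2025b) constructs i.i.d.-valid predictors that dominate split conformal predictors, and leaves open how useful the improvement is. Extrapolation methods pass the rank limit by relying on a tail model (Pasche, Lam and Engelke, 2026). These results do not say how light the tail of the length can be made with no model at all.

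The answer is given by one function. Write $N=m+1$ and
$$B_N(\theta)=N\sup\Pr(\theta Z_N>Z_1+\dots+Z_m),\qquad\theta>0,\tag{1}$$
with the supremum over i.i.d. nonnegative variables. Theorem 1 states that the size of a distribution-free set can have tail exponent $\theta/\xi$ exactly when $B_N(\theta)\le N\alpha$. For conformal sets, $B_N(\theta)$ is replaced by $\lceil\theta\rceil$. The two functions agree for $\theta\le1$ and separate at every $\theta>1$. The optimal rule multiplies the extreme observations instead of ranking them.

As a result, there are sample sizes at which every conformal set has infinite expected length while a distribution-free interval has finite expected length. Under the Cauchy law, a 95 percent conformal set needs 39 observations for a finite mean length. A distribution-free interval needs 23, and no method can use fewer. At a fixed level, the i.i.d. assumption is worth about $\{m\alpha(1-\alpha)\log m\}^{1/2}$ additional ranks.

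The extremal problem (1) was studied for its own sake by Bellec and Fritz (2024). Zaytsev and Bellec (2026) solve cases with few variables using flag algebras. For $N=4$ they obtain the value at $\theta=2$ and several exact intervals, with a sharp endpoint at $\sqrt2$. Prediction requires large $N$, so we evaluate (1) up to that endpoint for every $N$. Our main contribution is that (1) is the exact constraint on all prediction methods.

## 2. Product prediction sets

### 2.1 Construction and finite-sample validity

The data are $m$ calibration pairs $(X_i,Y_i)$ and a test pair $(X_N,Y_N)$. A prediction set $C(x)\subset\mathcal Y$ depends measurably on $x$, the calibration pairs and an independent random element of fixed law. That element may contain a fitting sample, and the rule may be designed for a particular data law.

We call $C$ *distribution-free* if $\Pr\{Y_N\notin C(X_N)\}\le\alpha$ whenever the $N$ pairs are i.i.d. We call it *exchangeably valid* if this holds whenever they are exchangeable. The second class contains all split, full and randomized conformal sets (Vovk, Gammerman and Shafer, 2005). Throughout, $1\le N\alpha<N$ and $h=\lfloor N\alpha\rfloor$.

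Size is a $\sigma$-finite measure $|\cdot|$ on $\mathcal Y$, and $|C|$ abbreviates $|C(X_N)|$. Fix a radius $r:\mathcal Y\to[1,\infty)$ with $|\{r\le t\}|\le c_0t$, and put $R_i=r(Y_i)$. On the line, $r(y)=\max(|y|,1)$.

Among nonnegative numbers $z_1,\dots,z_N$, call $i$ a *winner* if $\theta z_i>\sum_{j\ne i}z_j$. Let $K$ count the winners. Then $B_N(\theta)=\sup E(K)$.

**Lemma 1.**

(a) The supremum in (1) may be restricted to finitely supported laws on $(0,\infty)$. The function $B_N$ is nondecreasing and left-continuous, is at most $\lceil\theta\rceil$, and equals $N$ for $\theta>m$.

(b) For every law, $E(K)\le B_N(\theta)\Pr(\max_iZ_i>0)$.

(c) If $N\ge\theta$, then $B_{N+1}(\theta)\le B_N(\theta)$. Hence $B_\infty(\theta)=\lim_NB_N(\theta)$ exists.

Part (b) is a form of Proposition 3.3 of Bellec and Fritz (2024). By part (a),
$$\theta^\ast=\theta^\ast(\alpha)=\max\{\theta:B_N(\theta)\le N\alpha\}$$
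is well defined and is at least $h$.

For a fixed $M\ge1$, let $Z_i=\log\max(R_i/M,1)$ and $S=Z_1+\dots+Z_m$. The *product set* is
$$C_\theta=\{y:r(y)\le Me^{S/\theta}\}.\tag{2}$$
The threshold can also be taken from the data. With calibration radii $R_{(1)}\ge\dots\ge R_{(m)}$ and $1\le k<m$, put
$$H_{k,\theta}=\Bigl\{y:r(y)\le R_{(k+1)}\prod_{i=1}^k\bigl(R_{(i)}/R_{(k+1)}\bigr)^{1/\theta}\Bigr\}.\tag{3}$$
The bound in (3) has the form of the extreme-quantile estimator of Weissman (1978), built on the estimator of Hill (1975). Rule (2) is the mean-normalized e-value predictor (Balinsky and Balinsky, 2024) on a logarithmic scale, calibrated for i.i.d. data.

**Proposition 1.** For i.i.d. data from any law, $C_\theta$ has miscoverage at most $B_N(\theta)/N$, and $H_{k,\theta}$ has miscoverage at most $B_{k+1}(\theta)/N$.

Indeed, $C_\theta$ misses exactly when $\theta Z_N>S$. For (3), write all $N$ radii as a nonincreasing function of i.i.d. uniform variables. Condition on the set $I$ of the $k+1$ indices with the smallest uniforms, and on the next uniform, whose radius we call $R^\ast$. The variables $\log(R_i/R^\ast)$, $i\in I$, are then i.i.d. and nonnegative. A miss forces $N\in I$ and $R^\ast=R_{(k+1)}$, and makes $N$ a winner within $I$. This has probability at most $\{(k+1)/N\}B_{k+1}(\theta)/(k+1)$.

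### 2.2 Combination with a given interval

The product set is designed for extreme samples and can be wide on ordinary ones. It need not be used on ordinary samples. Given any distribution-free set $C^0$, define
$$\widetilde C=\begin{cases}C^0\cap\{r\le M\},&\max_{i\le m}R_i\le M,\\ C_\theta,&\text{otherwise.}\end{cases}$$

**Proposition 2.** If $B_N(\theta)\le N\alpha$, then $\widetilde C$ is distribution-free at the same level $\alpha$. It is always contained in $C_\theta$. It is contained in $C^0$ with probability at least $1-m\Pr(R_1>M)$.

To verify coverage, let $\mathcal E$ be the event that all $N$ radii are at most $M$. Given $\mathcal E$, the pairs are still i.i.d. and $\widetilde C$ misses only if $C^0$ does. This contributes at most $\alpha\Pr(\mathcal E)$. Outside $\mathcal E$, a miss occurs exactly when $\theta Z_N>S$. By Lemma 1(b), this contributes at most $\alpha\Pr(\mathcal E^c)$. The inclusions follow from the definition. Splitting at a fixed threshold is related to the improvement of split conformal predictors in Vovk (2025b).

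In particular, $C^0$ may be the empirically allocated interval of Wang (2026). If $M$ grows quickly enough, then $\widetilde C=C^0$ with probability tending to one, so its first-order length in probability is retained.

## 3. The tail of the size and calibration resolution

### 3.1 Polynomial tails

Size is evaluated under i.i.d. sampling from a law $P$ satisfying two conditions for some $\xi>0$, as $t\to\infty$.

**(A1)** $\Pr\{r(Y)>t\}\le t^{-1/\xi+o(1)}$.

**(A2)** There are a covariate set $\mathcal X_0$ of probability $\pi_0>0$, sets $A_t\subset\mathcal Y$ with $t\le|A_t|<\infty$, and a function $\varphi(t)=t^{-1-1/\xi+o(1)}$ such that
$$\Pr(Y\in D\mid X=x)\ge\varphi(t)|D|\qquad(D\subset A_t,\ x\in\mathcal X_0).$$

We say that the tail is of *exact power type* if also $\varphi(t)\ge ct^{-1-1/\xi}$ for some $c>0$.

The conditions hold for a real response whose heavier tail has a regularly varying density. For finitely many covariate groups with different indices or opposite heavy sides, $\xi$ is the largest index. They also hold for the $d$-variate Student law with $\nu$ degrees of freedom, where $\xi=d/\nu$. For labels with Zipf probabilities proportional to $j^{-a}$, they hold with $\xi=1/(a-1)$.

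**Theorem 1.** Assume (A1) and (A2), fix $m$, $\alpha$ and $\theta>0$, and consider the requirement
$$\Pr(|C|>t)\le t^{-\theta/\xi+o(1)}\qquad(t\to\infty).\tag{4}$$

(i) A distribution-free set satisfying (4) exists if and only if $B_N(\theta)\le N\alpha$. In that case $C_\theta$ and $\widetilde C$ are such sets.

(ii) An exchangeably valid set satisfying (4) exists if and only if $\theta\le h$.

The optimal tail exponents are therefore $\theta^\ast/\xi$ and $h/\xi$. The single set $C_{\theta^\ast}$ is optimal for every $P$ and every $\xi$.

The lower bound explains the product. Under $P$, a sample with radii near $T^{z_1},\dots,T^{z_m}$ has probability about $T^{-\sum z_i/\xi}$. Requirement (4) thus forbids sets much larger than $T^{\sum z_i/\theta}$ on such samples. Another law can make these samples typical, and its test point then escapes when $\theta z_N>\sum z_i$. An i.i.d. law must draw the exponents $z_i$ independently, which gives (1). An exchangeable law can fix the number of extreme points, which gives (ii). The role of the product resembles the Bahadur optimality of Fisher's combination of p-values (Littell and Folks, 1971).

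### 3.2 The resolution function

For $J$ binomial with parameters $N$ and $u$, define
$$\beta_N=\max_{0<u\le1}\frac{\Pr(J=1)+2\Pr(J=2)}{\Pr(J\ge1)}.\tag{5}$$
These constants decrease to
$$\beta_\infty=\max_{\lambda>0}\frac{\lambda+\lambda^2}{e^\lambda-1}=1.175\ldots.$$

**Theorem 2.** Let $N\ge3$.

(a) $B_N(\theta)=1$ for $0<\theta\le1$.

(b) $B_N(\theta)=\beta_N$ for $1<\theta\le\sqrt2$, and $B_N(\theta)>\beta_N$ for $\theta>\sqrt2$.

(c) If $\theta>1$ and $m\ge\theta^2$, then $B_N(\theta)<\lceil\theta\rceil$. In particular, $B_\infty(\theta)<\lceil\theta\rceil$.

(d) If $N\alpha\to\infty$ and $\limsup\alpha<1$, then
$$\theta^\ast=N\alpha+\{1+o(1)\}\{N\alpha(1-\alpha)\log(N\alpha)\}^{1/2}.$$

The proof of (b) reduces the problem to a graph on the atoms and applies a symmetrization in the manner of Zykov (1949). Part (c) uses a first-order condition of the kind in Motzkin and Straus (1965). By (d), conformal sets are polynomially suboptimal in the sense of (4) at every fixed level, once $m$ is large.

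### 3.3 Finite expected length

**Corollary 1.** Assume (A1) and (A2), and let $p>0$. A distribution-free set with $E|C|^p<\infty$ exists if $p\xi<\theta^\ast$, and none exists if $p\xi>\theta^\ast$. If the tail is of exact power type, the following also hold.

(i) An exchangeably valid set with $E|C|^p<\infty$ exists if and only if $h>p\xi$.

(ii) For $1\le p\xi<\sqrt2$ and $N\ge3$, a distribution-free set with $E|C|^p<\infty$ exists if and only if $N\alpha\ge\beta_N$.

The gap occurs for every $\xi\ge1$. Put $j=\lfloor\xi\rfloor+1$ and take $m\ge j^2$. By Theorem 2(c), the range $B_N(j)\le N\alpha<j$ is nonempty. Throughout that range, and for tails of exact power type, the product set has finite expected size and every conformal set has infinite expected size.

### 3.4 Finite-rank regime

Finiteness alone says nothing about scale. The next result shows that, above the threshold, the expected length has the order of the population interval. Let $Y$ be real, and let $U(s)$ be the $(1-s)$-quantile of $r(Y)$.

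**Theorem 3.** Suppose that (A2) holds, $U$ is regularly varying at zero with index $-\xi$, and $m\alpha\to\kappa\in(0,\infty)$.

If $\kappa<B_\infty(p\xi)$, then for all large $m$ every distribution-free set has $E|C|^p=\infty$.

If $\kappa>B_\infty(\theta)$ for some $\theta>p\xi$, fix $k\ge\theta$ with $B_{k+1}(\theta)<\kappa$. Then $H_{k,\theta}$ is distribution-free for all large $m$, and
$$\frac{E|H_{k,\theta}|^p}{\{2U(\alpha)\}^p}\longrightarrow\kappa^{p\xi}\,\frac{\Gamma(k+1-p\xi)}{\Gamma(k+1)}\Bigl(1-\frac{p\xi}{\theta}\Bigr)^{-k}.$$

The Hill–Weissman bound thus reaches the finite-mean threshold for all methods. It needs no fitting sample, and its coverage uses no tail model.

## 4. Tail allocation and light tails

### 4.1 Tail-specific guarantees

Now prescribe separate levels $\alpha_L$ and $\alpha_U$ for the two endpoints, as in Cuonzo and Deliu (2026) and Wang (2026). On the probability scale, the result for one endpoint needs no condition on the rate of tail decay.

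**Proposition 3.** Let $F$ be continuous, with $\bar F=1-F>0$ everywhere. An upper bound $\widehat U$ that is distribution-free at level $\alpha_U$ and satisfies, under $F$,
$$\Pr\{\bar F(\widehat U)\le s\}\le s^{\theta+o(1)}\qquad(s\downarrow0)$$
exists if and only if $B_N(\theta)\le N\alpha_U$. For exchangeably valid bounds, the condition is $\theta\le\lfloor N\alpha_U\rfloor$.

If the upper tail is regularly varying with index $\xi_U$, then $E\max(\widehat U,0)<\infty$ is attainable when $\xi_U<\theta^\ast(\alpha_U)$. It is unattainable when $\xi_U>\theta^\ast(\alpha_U)$.

Suppose that both indices lie in $(1,\sqrt2)$, or that $F$ is Cauchy. Both endpoints can then be integrable exactly when the allocation fraction $c=\alpha_U/\alpha$ satisfies
$$\frac{\beta_N}{N\alpha}\le c\le1-\frac{\beta_N}{N\alpha}.$$
Under exchangeable validity, $\beta_N$ is replaced by $2$. In the finite-rank regime, the window opens at $\kappa=2.35\ldots$ instead of $\kappa=4$. Table 1 follows from these statements, Corollary 1, and $\beta_\infty\le\beta_N\le\beta_{24}\approx1.18$ for $N\ge24$.

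**Table 1.** Smallest calibration size $m$ for the Cauchy law at $\alpha=0.05$.

| Requirement | Conformal sets | All distribution-free sets |
|---|---|---|
| Marginal coverage and finite expected length | 39 | 23 |
| Tail-specific coverage and integrable endpoints | 79 | 47 |

### 4.2 Gaussian responses in high dimension

Volume can have a long tail even when the response does not. Let $v_d$ be the volume of the ball of radius $\sqrt d$ in $\mathbb R^d$. Put
$$\psi(s)=\tfrac12\{(1+s)\log(1+1/s)-1\},$$
which is strictly decreasing.

**Proposition 4.** Let $Y$ be standard Gaussian in $\mathbb R^d$, fix $m$ and $\alpha$, and let $d\to\infty$. Every exchangeably valid set has $E|C|\ge v_de^{d\psi(h)-o(d)}$. There is a distribution-free ball with $E|C|\le v_de^{d\psi(\theta^\ast)+o(d)}$.

Whenever $\theta^\ast>h$, every conformal set is therefore exponentially too large in expectation. By Theorem 2(d), this occurs at any fixed level once the fixed sample size $m$ is large enough.

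## 5. Discussion

Calibration resolution has two limits. Under exchangeability it is the integer $\lfloor(m+1)\alpha\rfloor$, and ranks are optimal. Under i.i.d. sampling it is $\theta^\ast(\alpha)$, and products are optimal. The difference is small relative to $m\alpha$ when tail counts diverge. Because it enters an exponent, its effect on expected size is nevertheless unbounded.

The gains concern the upper tail of the size and the moments that this tail controls. We do not claim a smaller median length, and Proposition 2 allows the usual interval to be kept on ordinary samples. The constant in Theorem 3 is not claimed to be minimal. Finding the minimal constant, and a closed form for $B_\infty$ beyond $\sqrt2$, are left open here.

## Supplementary Material

### S1. Proof of Lemma 1

(a) The inequality defining a winner is strict, so $K$ is lower semicontinuous. Approximate $Z$ pointwise by positive, finitely valued functions of $Z$ and apply Fatou's lemma. This proves the first claim. Monotonicity and left-continuity hold for each law and pass to the supremum. A winner exceeds the fraction $1/(1+\theta)$ of the total, so $K<1+\theta$ and $K\le\lceil\theta\rceil$. Constant variables give $K=N$ when $\theta>m$.

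(b) Take positive i.i.d. variables $Z_i'$, independent of the $Z_i$, with $EK(Z')\ge B_N(\theta)-\varepsilon$. Replace every zero $Z_i$ by $\eta Z_i'$ and let $\eta\downarrow0$. When all $Z_i$ vanish, the new count is $K(Z')$ and the old count is zero. Otherwise lower semicontinuity applies. Hence
$$B_N(\theta)\ge E(K)+\Pr(\max_iZ_i=0)\{B_N(\theta)-\varepsilon\}.$$
Let $\varepsilon\downarrow0$.

(c) Write $N+1$ variables as a nonincreasing function of i.i.d. uniforms, and delete the one with the largest uniform. Given its index and its uniform, the other $N$ variables are i.i.d. The deleted variable is a minimum, so it is not a winner when $\theta\le N$. All other winners remain winners after the deletion. ∎

### S2. Proof of Theorem 1

*Sufficiency.* Proposition 1 gives the coverage of $C_\theta$. By (A1), $Ee^{sZ_1}<\infty$ for $s<1/\xi$. Since $|C_\theta|\le c_0Me^{S/\theta}$, independence gives $E|C_\theta|^p<\infty$ for all $p<\theta/\xi$. Markov's inequality yields (4), and Proposition 2 transfers it to $\widetilde C$.

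For (ii), the set $\{r\le R_{(h)}\}$ is exchangeably valid, and $\Pr(R_{(h)}>t)\le\binom mh\Pr(R_1>t)^h$.

*A change of law.* Let $Q_t$ draw $X$ from its law given $\mathcal X_0$ and, independently, $Y$ uniformly from $A_t$. By (A2), as measures,
$$Q_t\le\lambda(t)P,\qquad\lambda(t)=\{\pi_0t\varphi(t)\}^{-1}=t^{1/\xi+o(1)}.$$
Suppose that the pairs are independent and the test pair has law $Q_t$. Suppose that calibration pair $i$ has law $Q_{t_i}$ for $i\in I$ and law $P$ otherwise. Given everything else, $Y_N$ falls in $C(X_N)$ with probability at most $|C|/t$. Thus, for every $\eta>0$,
$$\Pr\{Y_N\in C(X_N)\}\le\eta+\pi_0^{-1}\prod_{i\in I}\lambda(t_i)\;\Pr\nolimits_P(|C|>\eta t).\tag{6}$$

*Necessity in (i).* Fix a law $G$ with atoms $z_1,\dots,z_L>0$ and weights $g_l$. Draw the $N$ pairs i.i.d. from $\sum_lg_lQ_{T^{z_l}}$, and condition on their component labels $l_1,\dots,l_N$. If $\theta z_{l_N}>\sum_{i\le m}z_{l_i}$, then (4) and (6) bound the conditional coverage by
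$$\eta+T^{(\sum_{i\le m}z_{l_i}-\theta z_{l_N})/\xi+o(1)}.$$
The second term vanishes as $T\to\infty$, and there are finitely many label vectors. Validity therefore gives $\alpha\ge(1-\eta)\Pr_G(\theta Z_N>Z_1+\dots+Z_m)$. Let $\eta\downarrow0$ and take the supremum over $G$, using Lemma 1(a).

*Necessity in (ii).* Choose $h+1$ of the $N$ indices uniformly at random. Draw those pairs from $Q_t$ and the others from $P$. This law is exchangeable. If the test index is chosen, (6) bounds the coverage by
$$\eta+\pi_0^{-1}\lambda(t)^h\Pr\nolimits_P(|C|>\eta t).\tag{7}$$
Under (4) with $\theta>h$, the second term vanishes as $t\to\infty$. Hence $\alpha\ge(h+1)/N$, contradicting the definition of $h$. ∎

### S3. Proof of Theorem 2

Lemma 1(b), applied to Bernoulli variables, gives
$$B_N(\theta)\ge\frac{E(J;\,J<\theta+1)}{\Pr(J\ge1)},\qquad J\sim\operatorname{Bin}(N,u).\tag{8}$$

**Part (a).** Let $u\downarrow0$ in (8), and use $B_N(\theta)\le\lceil\theta\rceil$.

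**Part (b).** Inequality (8) gives $B_N(\theta)\ge\beta_N$ for $\theta>1$. For the upper bound it suffices to take $\theta=\sqrt2$ and a law with atoms $z_1>\dots>z_L>0$ and positive weights.

Define $\tau(i)=\max\{j:z_j>z_i/\sqrt2\}$. This function is nondecreasing and satisfies $\tau(i)\ge i$. For $i\le j$, write $i\sim j$ if $j\le\tau(i)$. Let $a\le b\le c$ be the three smallest labels in the sample, and put
$$K'=1+1\{a\sim b\}-1\{a\sim b\}1\{b\sim c\}-1\{a\sim c\}.$$
Winners are always among the largest values, and $K\le K'$ in each of four cases.

- If $a\not\sim b$, then $\sqrt2z_b\le z_a$, so $K\le1=K'$.
- If $a\sim b$ and $b\not\sim c$, then $K\le2=K'$.
- If $a\sim b\sim c$ and $a\not\sim c$, then $z_a+z_c>(1+1/\sqrt2)z_b>\sqrt2z_b$, so $K\le1=K'$.
- If $a\sim c$, then $z_b+z_c>\sqrt2z_a$, so $K=0=K'$.

We prove $E(K')\le\beta_N$ by induction on $L$, for all positive weights and all nondecreasing maps $\tau$ of $\{1,\dots,L\}$ into itself with $\tau(i)\ge i$.

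Let $\mathcal T=\{1,\dots,\tau(1)\}$. Any two labels in $\mathcal T$ are related. Let $J$ count the sample labels in $\mathcal T$. Independently draw $I$ from the weights conditioned on $\mathcal T$. Define $\tau_I$ to equal $\tau(I)$ on $\mathcal T$ and $\tau$ elsewhere. This map satisfies the same conditions as $\tau$.

Replacing $\tau$ by $\tau_I$ leaves $E(K')$ unchanged on average over $I$. To see this, condition on $J$ and on the sample labels outside $\mathcal T$.

- If $J=0$, then $K'$ is unchanged.
- If $J=1$, then $K'$ depends on $a$ only through $\tau(a)$, and $a$ has the law of $I$.
- If $J=2$, then $K'=2-1\{c\le\tau(a)\}-1\{c\le\tau(b)\}$. This is a sum over the two sample labels in $\mathcal T$, each of which has the law of $I$ before sorting.
- If $J\ge3$, then $K'=0$ under both maps.

Some $i\in\mathcal T$ therefore gives a map $\tau_i$ for which $E(K')$ is at least as large. If $\tau(i)>\tau(1)$, repeat the step with $\tau_i$, whose first block is larger. After at most $L$ steps we reach a map whose first block $\mathcal T$ is related to no outside label. For this map, $K'=J\,1\{J\le2\}$ whenever $J\ge1$. By (5) and the induction hypothesis,
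$$E(K')=E(J;\,J\le2)+\Pr(J=0)E(K'\mid J=0)\le\beta_N\Pr(J\ge1)+\beta_N\Pr(J=0)=\beta_N.$$
The term with $J=0$ is absent if $\mathcal T$ contains every label, which also covers $L=1$.

For strictness, let $\sqrt2<\theta<2$ and choose $\rho\in(1/\theta,\theta/2)$. The ratio in (5) tends to one as $u\downarrow0$, exceeds one for small $u$, and vanishes at $u=1$. It thus has a maximizer $u\in(0,1)$. Give the values $1,\rho,0$ the probabilities $u/2,u/2,1-u$. When at most two values are nonzero, all nonzero values win. The nonzero configuration $(1,\rho,\rho)$ has positive probability and also has a winner. Lemma 1(b) gives $B_N(\theta)>\beta_N$.

Finally, $\beta_N$ is nonincreasing by Lemma 1(c). Its limit follows from Poisson approximation, since the ratio in (5) tends to zero when $Nu\to\infty$.

**Part (c).** On a fixed finite positive support, choose weights maximizing $E(K)$, and let $x$ be the largest atom of positive weight. The objective is a homogeneous polynomial in the weights with a symmetric kernel. The first-order conditions on the simplex therefore give $E(K)=E(K\mid Z_N=x)$.

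Given $Z_N=x$, let $J\sim\operatorname{Bin}(m,u)$ count the other variables exceeding $x/\theta$. If $J=0$, then $K\le1$. If $J\ge\theta^2$, the largest value does not win, so $K=0$. Since $\lceil\theta\rceil\ge2$,
$$B_N(\theta)\le\lceil\theta\rceil-\min_{0\le u\le1}\Pr(J=0\text{ or }J\ge\theta^2).$$
The minimum is positive when $m\ge\theta^2$. Lemma 1(c) gives the statement about $B_\infty$.

**Part (d).** Let $\theta\to\infty$ with $\limsup\theta/N<1$, and put $\Delta=\{\theta(1-\theta/N)\log\theta\}^{1/2}$. We show that
$$B_N(\theta)=\theta-\{1+o(1)\}\Delta.\tag{9}$$
The claim then follows from the monotonicity of $B_N$.

Write $Z_i=z(V_i)$, with $z$ positive and nonincreasing and the $V_i$ uniform on $(0,N)$. Put $S=\sum_{i\le m}Z_i$ and $J_v=\#\{i\le m:V_i\le v\}$. Then
$$E(K)=\int_0^N\Pr\{S<\theta z(v)\}\,dv.$$
For $v=\theta+O(\Delta)$ and fixed $s>0$, Stirling's formula gives the binomial moderate-deviation estimate
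$$\Pr(J_v\ge v+s\Delta)=\theta^{-s^2/2+o(1)}.\tag{10}$$
Fix $\varepsilon\in(0,1)$. Bernoulli variables with $Nu=v=\theta-(1+\varepsilon)\Delta$ give $B_N(\theta)\ge v\Pr(J_v<\theta)=v-o(\Delta)$.

For the upper bound, use $S\ge z(v)J_v$. Let $j=\lceil\theta\rceil$, and let $V_{(j)}$ be the $j$th smallest of $V_1,\dots,V_m$. It has mean $j$ and variance at most $j$. Hence
$$\int_\theta^N\Pr\{S<\theta z(v)\}\,dv\le E\max(V_{(j)}-\theta,0)=O(\sqrt\theta).\tag{11}$$
Put $v_0=\theta-(1-\varepsilon)\Delta$ and rescale so that $z(v_0)=1$. Let $w=\min(z,2)-1$ on $(0,v_0]$, and let $\bar w$ be its average there. Then
$$S\ge J_{v_0}+W,\qquad W=\sum_{i\le m}w(V_i)1\{V_i\le v_0\}.$$

*Case $\bar wv_0\ge2\Delta$.* For large $\theta$, the sum $J_{v_0}+W$ has mean at least $\theta+\Delta$ and variance at most $4\theta$. Chebyshev's inequality gives $\Pr(S<\theta)=o(1)$. Since $z\le1$ beyond $v_0$, (11) yields $E(K)\le v_0+o(\Delta)$.

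*Case $\bar wv_0<2\Delta$.* Put $\eta=\varepsilon\Delta/(4\theta)$, so that $\bar w+\eta<1$ for large $\theta$. By Markov's inequality, $z(v)\le1+\bar w+\eta$ on a subset of $(0,v_0)$ of length at least $v_0\eta/(\bar w+\eta)\ge c_\varepsilon\theta$, where $c_\varepsilon>0$.

Let $j_0=\lceil\theta+\varepsilon\Delta/2\rceil$. Given $J_{v_0}\ge j_0$, the variable $W$ dominates a sum of $j_0$ i.i.d. variables in $[0,1]$ with mean $\bar w$. That sum has mean at least $\bar w\theta$ and variance $O(\Delta)$. Hence, with conditional probability at least one half,
$$S\ge j_0+\bar w\theta-\varepsilon\Delta/4\ge\theta(1+\bar w+\eta).$$
By (10) and (11), for large $\theta$,
$$E(K)\le\theta+O(\sqrt\theta)-\theta^{\,1-(1-\varepsilon/2)^2/2+o(1)}\le v_0.$$

The bounds in both cases are uniform in $z$. Letting $\varepsilon\downarrow0$ proves (9). ∎

### S4. Proof of Corollary 1

A finite $p$th moment implies $\Pr(|C|>t)=o(t^{-p})$, while (4) implies finite moments of every order below $\theta/\xi$. Theorems 1 and 2 therefore give all the claims except necessity at $p\xi=h$ in (i) and at $p\xi=1$ in (ii).

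For tails of exact power type, $\lambda(t)=O(t^{1/\xi})$. If $p\xi=h$ and $E|C|^p<\infty$, the second term in (7) still vanishes. This proves (i).

Now let $p\xi=1$ and $E|C|^p<\infty$. Fix $\eta>0$ and an integer $L$, and choose $t_1,\dots,t_L$ successively as follows. Suppose that the test pair has law $Q_{t_l}$, at most one calibration pair has that law, and all other pairs have laws $Q_{t_j}$ with $j<l$. With $t_1,\dots,t_{l-1}$ fixed, the right side of (6) is $\eta+O(t_l^{1/\xi})\,o(t_l^{-1/\xi})$. Take $t_l$ large enough to make it at most $2\eta$ for all such configurations.

Draw the pairs i.i.d. from the mixture of the $Q_{t_l}$ with weights proportional to $(1-u)^{L-l}$. Let $J'$ count the pairs carrying the largest observed label. By the choice of the $t_l$ and symmetry,
$$\alpha\ge(1-2\eta)E(J';\,J'\le2)/N.$$
As $L\to\infty$, the differences $L-l_i$ converge to i.i.d. geometric variables. Thus $J'$ converges in law to a $\operatorname{Bin}(N,u)$ variable conditioned to be positive. Letting $\eta\downarrow0$ and maximizing over $u$ gives $N\alpha\ge\beta_N$. ∎

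### S5. Proof of Theorem 3

Regular variation of $U$ implies (A1). The first claim follows from Theorem 1, because $B_N(p\xi)\ge B_\infty(p\xi)>N\alpha$ for large $m$. Coverage in the second claim follows from Proposition 1.

Write $R_{(i)}=U(V_{(i)})$, where the $V_{(i)}$ are increasing order statistics of uniforms on $(0,1)$, and put $V=V_{(k+1)}$. The ratios $V_{(i)}/V$, $i\le k$, are the order statistics of uniforms $W_1,\dots,W_k$ independent of $V$. Also $mV$ converges in law to a gamma variable $\Gamma_{k+1}$ of shape $k+1$. Regular variation gives
$$\frac{|H_{k,\theta}|}{2U(\alpha)}=\frac{U(V)}{U(\alpha)}\prod_{i=1}^k\Bigl\{\frac{U(W_iV)}{U(V)}\Bigr\}^{1/\theta}\xrightarrow{\rm d}\Bigl(\frac{\kappa}{\Gamma_{k+1}}\Bigr)^\xi\prod_{i=1}^kW_i^{-\xi/\theta}.$$

Choose $\xi'>\xi$ with $p\xi'<\theta$. Potter's bound (Bingham, Goldie and Teugels, 1987, Theorem 1.5.6) gives $U(ws)/U(s)\le cw^{-\xi'}$ for $w\in(0,1]$ and small $s$. Since $U$ is nonincreasing and at least one, the bound extends to all $s\in(0,1)$ with a larger $c$. The left side of the display is therefore at most a constant times
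$$\max\{1,(V/\alpha)^{-\xi'}\}\prod_{i=1}^kW_i^{-\xi'/\theta}.$$
As $p\xi'<\theta\le k$, this has bounded moments of some order greater than $p$. The $p$th moments converge, and that of the limit is the stated constant. ∎

### S6. Proofs of Propositions 3 and 4

*Proposition 3.* Put $z=-\log\bar F$, $S=\sum_{i\le m}z(Y_i)$ and $\widehat U=\sup\{y:\theta z(y)\le S\}$. A miss implies $\theta z(Y_N)>S$, so the miscoverage is at most $B_N(\theta)/N$. Under $F$, we have $\bar F(\widehat U)=e^{-S/\theta}$, where $S$ is gamma with shape $m$. This gives the stated tail. An upper order statistic gives the exchangeable case.

For necessity, choose $y_t$ with $\bar F(y_t)=1/t$, and let $Q_t$ be $F$ conditioned on $Y>y_t$. Then $Q_t\le tF$ as measures, and (6) is replaced by
$$\Pr(Y_N\le\widehat U)\le\prod_{i\in I}t_i\;\Pr\nolimits_F\{\bar F(\widehat U)\le1/t\}.$$
Both necessity arguments of Section S2 now apply with $\xi=1$.

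The moment statements follow because the upper $s$-quantile is $s^{-\xi_U+o(1)}$. For the Cauchy law, $E\max(\widehat U,0)<\infty$ makes the last probability $o(1/t)$, so the boundary arguments of Section S4 apply as well. ∎

*Proposition 4.* Put $I(u)=(u-1-\log u)/2$. Then $\psi(s)=\max_u\{\frac12\log u-sI(u)\}$, with maximizer $u=1+1/s$.

For the lower bound, take $u=1+1/h$ and the shell $A=\{ud-1\le\|y\|^2\le ud\}$. Its volume is $v_du^{d/2}e^{o(d)}$, and $v_d=(2\pi e)^{d/2}e^{o(d)}$. The uniform law $Q$ on $A$ thus satisfies $Q\le e^{dI(u)+o(d)}P$.

Draw a uniformly chosen set of $h+1$ observations from $Q$ and the others from $P$. Given that the test index is chosen, exchangeable validity forces coverage at least $\delta=1-N\alpha/(h+1)>0$. Hence
$$\delta\le e^{hdI(u)+o(d)}E_P|C|/|A|,$$
which is the stated lower bound.

For the upper bound, let $z(y)=dI\{\max(\|y\|^2/d,1)\}$ and $S=\sum_{i\le m}z(Y_i)$. The set $C=\{y:\theta^\ast z(y)\le S\}$ is distribution-free by (1). It is a ball of squared radius $du$, where $u\ge1$ and $\theta^\ast dI(u)=S$. For $0<s<\theta^\ast$,
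$$|C|=v_du^{d/2}\le v_d\exp\{d\psi(s)+sS/\theta^\ast\}.$$
The Chernoff bound for the chi-squared law gives $\Pr\{z(Y)>t\}\le e^{-t}$. Therefore $E|C|\le v_de^{d\psi(s)}(1-s/\theta^\ast)^{-m}$. Take $s=\theta^\ast(1-1/d)$. ∎
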